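# Early stopping, bounded penalty parameters and infeasibility detection under facewise error bounds

Claude

*Autonomous unpublished manuscript*

**Abstract** Augmented Lagrangian codes take a very large penalty parameter as a sign of infeasibility, although this parameter may also blow up on feasible problems. We remove such false alarms, for a broad class of nonconvex problems, by solving the subproblems less accurately. The method has no proximal term and uses full first-order multiplier updates. A warm-started descent solver is interrupted as soon as it meets a tolerance of Martínez–Prudente type, and the test for increasing the penalty is relaxed. We assume that every face of the feasible set satisfies an error bound and, in addition, that the data are analytic, or the constraints are affine, or the Mangasarian–Fromovitz condition holds. Without any second-order condition, we prove that the penalty parameter tends to infinity if and only if the limit points are infeasible. If, moreover, all stationary points of the infeasibility are feasible, a sufficiently large fixed penalty yields an $\varepsilon$-KKT point in $O(\varepsilon^{-2})$ inner iterations. This covers every feasible linearly constrained problem on a box whose objective has a Lipschitz gradient. An example shows that the Mangasarian–Fromovitz condition cannot replace the error bounds.

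**Keywords** Augmented Lagrangians · Nonlinear programming · Infeasibility · Penalty parameters · Error bounds · Complexity

## 1 Introduction

A user who intends to restart an unsuccessful run needs a message of failure that comes early and that can be trusted. In Augmented Lagrangian methods [16, 24, 25], and in Algencan [2] in particular, the usual source of this message is the growth of the penalty parameter. Martínez and Prudente [21] made the message come earlier. They observed that accurate subproblem solutions are useless on the way to an infeasible point, and tied the subproblem tolerance to the infeasibility of the current inner iterate. The present paper asks when the message can be trusted, that is, when the penalty parameter stays bounded on runs that approach the feasible set.

The classical answers require second-order sufficiency or a noncritical multiplier [2, 6, 11, 13, 18]. For exact subproblem solutions some such restriction is natural, since a saddle point of the Augmented Lagrangian exists only if the optimal value has a second-order stability property [25]. Constant penalties are allowed in the analysis of limit points in [7]. The difficulty addressed here is that the iterates may oscillate forever. Accordingly, the best complexity bounds for Algencan in [8] assume bounded penalties. Without that assumption, and under first-order regularity, recent bounds for an Algencan-type method [20] and for a penalty method with a feasibility-aware tolerance [14] are of order $\varepsilon^{-3}$ for first-order solvers, up to logarithms. Fixed penalties are known to work if the subproblems are changed. Proximal or linearized subproblems are used in [10, 19, 26] under full-rank assumptions, and a smoothed proximal term with short dual steps is used in [27] for linear constraints.

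We will see that a criterion of the type introduced in [21] can do the work of the proximal term, provided that it is loose enough. Near the feasible set we stop the subproblem solver when the projected gradient is at most $\sqrt\rho$ times the infeasibility-complementarity measure, where $\rho$ is the penalty parameter. The solver then moves only while the gradient is comparatively large, so each unit of distance produces a definite decrease. This decrease pays for the increase caused by the next multiplier update.

Our hypotheses are an error bound for each face of the feasible set and one of three conditions: analytic data, affine constraints, or the Mangasarian–Fromovitz constraint qualification (MFCQ). They hold under linear independence, for arbitrary linear constraints, and for analytic problems that satisfy the relaxed constant rank condition. Thus Jacobians may be rank-deficient and multiplier sets may be unbounded. For warm-started solvers with standard descent properties, we prove the following under these hypotheses.

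- Either the penalty parameter is eventually constant and all limit points are KKT points, or it tends to infinity and all limit points are infeasible stationary points of the infeasibility. In the first case, for analytic data, the whole primal-dual sequence converges.
- If there are no infeasible stationary points, the method of multipliers with a large enough fixed penalty reaches an $\varepsilon$-KKT point in $O(\varepsilon^{-2})$ inner iterations.
- On a run with infeasible limit points, once the penalty exceeds a fixed threshold, $O(\delta^{-2})$ inner iterations give a $\delta$-stationary point of the infeasibility.

Two examples show that neither the looseness of the tolerance nor the error bounds can simply be dropped.

Several ingredients are borrowed. Tolerances proportional to the infeasibility appear in [12, 15], where they serve to ensure sufficient accuracy. Safeguards that grow with the penalty are studied in [5], and penalty updates driven by a Lyapunov function in [10]. Our descent conditions and the use of the Łojasiewicz inequality follow [1, 4]. Lemma 3.4 is a version of a theorem of Meshulam [22].

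**Notation** The norm $\|\cdot\|$ is Euclidean, $N_\Omega(x)$ is the normal cone to $\Omega$ at $x$, and $\nabla c(x)$ is the matrix with columns $\nabla c_j(x)$. The letter $C$ denotes positive constants that may change from line to line. They depend on the problem and on the algorithmic constants. Unless otherwise stated, they do not depend on the initial point, on the initial penalty parameter, or on the run.

## 2 Algorithm

We deal with the problem
$$\text{Minimize } f(x)\quad\text{subject to}\quad h(x)=0,\quad g(x)\le 0,\quad x\in\Omega, \tag{1}$$
where $\Omega\subset\mathbb R^n$ is a compact box with nonempty interior and $f$, $h$, $g$ have Lipschitz first derivatives on $\Omega$. Let $X$ be the feasible set, possibly empty. Write $c=(h,g)\in\mathbb R^{m+p}$ and let $\Pi$ be the projection onto $Y=\mathbb R^m\times\mathbb R^p_+$. The infeasibility is measured by $v(x)=\|\Pi c(x)\|$ or by $\Phi=v^2/2$. A point $x$ is stationary for $\Phi$ if $-\nabla\Phi(x)\in N_\Omega(x)$.

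For $w\in Y$ let $s(x,w)=\operatorname{dist}(-\nabla f(x)-\nabla c(x)w,\,N_\Omega(x))$. Given $x\in\Omega$, $y\in Y$ and $\rho>0$, define
$$y^+=\Pi(y+\rho c(x)),\qquad r=(y^+-y)/\rho,\qquad V=\|r\|,\qquad S=s(x,y^+). \tag{2}$$
The Augmented Lagrangian is
$$L_\rho(x,y)=f(x)+\frac{\|y^+\|^2-\|y\|^2}{2\rho}.$$
So $S$ is the norm of its projected gradient in $x$, and $V$ is the usual infeasibility-complementarity measure. We have
$$r_j=c_j(x)\ \text{ if $j$ is an equality or } y_j^+>0,\qquad c_j(x)\le r_j\le0\ \text{ otherwise}, \tag{3}$$
and consequently
$$v(x)\le V\le\|c(x)\|,\qquad L_\rho(x,y)=f(x)+\langle y^+,c(x)\rangle-\rho V^2/2. \tag{4}$$
Since $L_\rho(x,\cdot)$ is concave with gradient $r$,
$$L_\rho(x,y^+)\le L_\rho(x,y)+\rho V^2. \tag{5}$$
We call $x$ an *$\varepsilon$-KKT point*, with multiplier $y^+$, if $S\le\varepsilon$ and $V\le\varepsilon$. In that case $v(x)\le\varepsilon$, and $y_j^+=0$ for every inequality with $c_j(x)<-\varepsilon$.

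**Algorithm 2.1**

Let $\gamma>1$, $0<\tau<1$, $0<\eta<1-\tau^2$, $R>0$ and $\rho_1\ge1$. Choose $x^0\in\Omega$ and $\bar y^1\in Y$ with $\|\bar y^1\|\le R$. For $k=1,2,\dots$ execute the following steps.

**Step 1.** Apply a descent method to $F_k=L_{\rho_k}(\cdot,\bar y^k)$ on $\Omega$, starting from $x^{k,0}=x^{k-1}$. Let $x^k$ be the *first* inner iterate $x^{k,\ell}$, $\ell\ge0$, at which the quantities (2), computed with $\bar y^k$ and $\rho_k$, satisfy
$$S\le\min\{\sqrt{\rho_k}\,V,\ V^{1/4}\}. \tag{6}$$

**Step 2.** Let $y^{k+1}$ and $V_k$ be the values of $y^+$ and $V$ at $x^k$, and let $D_k=F_k(x^{k-1})-F_k(x^k)$. The iteration is *successful* if $\|y^{k+1}\|\le R\rho_k^{1/4}$ and, unless this is the first iteration with the current penalty parameter,
$$V_k\le\tau V_{k-1}\qquad\text{or}\qquad\rho_kV_k^2\le\eta D_k. \tag{7}$$

**Step 3.** If the iteration is successful, set $\rho_{k+1}=\rho_k$ and $\bar y^{k+1}=y^{k+1}$. Otherwise set $\rho_{k+1}=\gamma\rho_k$ and choose any $\bar y^{k+1}\in Y$ with $\|\bar y^{k+1}\|\le R$.

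The first alternative in (7) is the test of Algencan. The second accepts a slow reduction of infeasibility when the subproblem solver has obtained a large decrease.

Throughout the paper we assume that there are $\beta,\kappa,b>0$ such that consecutive inner iterates $z,z'$ satisfy
$$F_k(z)-F_k(z')\ge\max\{\beta\|z'-z\|^2,\ \kappa S(z')\|z'-z\|\}, \tag{8}$$
$$S(z')\le b\rho_k\|z'-z\|. \tag{9}$$
The projected gradient method qualifies. Indeed, $\nabla F_k$ has Lipschitz constant at most $L\rho_k$, with $L$ independent of $k$. A step of size $\alpha\le1/(L\rho_k)$ decreases $F_k$ by at least $\|z'-z\|^2/(2\alpha)$ and gives $S(z')\le2\|z'-z\|/\alpha$. So one may take $\alpha=\alpha_0/\rho_k$ with $\alpha_0$ small. Alternatively, one may fix $\beta$ and $\kappa\le1/4$ and halve $\alpha$, starting from $1/\rho_k$, until (8) holds. This takes a bounded number of trials. Spectral or Newton-like trial points may be used whenever they pass (8) and (9).

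Inner iterates that violate (6) will be called *rejected*. A *stage* is a maximal block of iterations with the same penalty parameter, and its first iteration is *initial*. As in [21], Step 1 might never finish. In that case $D_k$ is the total decrease of $F_k$, and the limit points of the run are those of $\{x^{k,\ell}\}_\ell$. Otherwise they are those of $\{x^k\}$.

Fix $\chi$ with $1/(1-\tau^2)<\chi<1/\eta$ and define
$$q_k=\rho_kV_k^2,\qquad E_k=F_k(x^k)+\chi q_k.$$
The first lemma shows that (7) makes $E_k$ a Lyapunov function.

**Lemma 2.1** *There is $\sigma>0$ such that, whenever iterations $k$ and $k+1$ are successful,*
$$E_{k+1}\le E_k-\sigma(q_k+D_{k+1}). \tag{10}$$
*Moreover, in every stage with penalty parameter $\rho$:*

- *(a) successful iterations satisfy $V_k\le2R\rho^{-3/4}$ and $|E_k|\le C$, and the sum of their $q_k$ is at most $C$;*
- *(b) all inner iterates of non-initial iterations satisfy $|F_k|\le C$ and $V\le C/\sqrt\rho$;*
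- *(c) the sum of all the $D_k$ is at most $C\rho$.*

*Proof* By (5), $F_{k+1}(x^{k+1})\le F_k(x^k)+q_k-D_{k+1}$. By (7), $q_{k+1}\le\tau^2q_k+\eta D_{k+1}$. This gives (10) with $\sigma=\min\{\chi(1-\tau^2)-1,\,1-\chi\eta\}$.

We always have $\|\bar y^k\|\le R\rho^{1/4}$, so $-C\le F_k\le C\rho$ on $\Omega$. At a successful iteration $y^{k+1}$ obeys the same bound as $\bar y^k$. This gives the estimates of $V_k$ and $E_k$, and $q_k\le C$. Summing (10) completes (a).

If $k$ is non-initial, (5) and (a) give $F_k(x^{k-1})\le C$. By descent, $F_k\le C$ at all its inner iterates. There $\|y^+\|\le C\sqrt\rho$, which proves (b). Finally, (10) bounds the sum of the $D_k$ over successful non-initial iterations. At most two other iterations belong to the stage, and each contributes at most $C\rho$. □

The next lemma says that the basic convergence properties of [21] remain valid, with no further assumptions.

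**Lemma 2.2** *If the penalty parameter is increased finitely many times, then $S$ and $V$ tend to zero along the outer iterates and along the rejected inner iterates with $\ell\ge1$ (whichever of these sequences are infinite), and every limit point of the run is a KKT point. If $\rho_k\to\infty$, every limit point is stationary for $\Phi$, and $S$ and $V$ tend to zero along every subsequence of $\{x^k\}$ with a feasible limit.*

*Proof* By (8) and (9), each inner step satisfies
$$F_k(z)-F_k(z')\ge\kappa S(z')^2/(b\rho_k). \tag{11}$$
Suppose that there is a last stage. By Lemma 2.1(c) and (11), $S\to0$ along the rejected iterates with $\ell\ge1$. Since they violate (6), $V\to0$ as well. Along the outer iterates, $V_k\to0$ by Lemma 2.1(a), and $S\to0$ by (6). The vectors $y^+$ are bounded in this stage, so taking limits gives the KKT conditions.

Since $\nabla\Phi=\nabla c\,\Pi c$, $\|y^+-\rho\Pi c(x)\|\le\|y\|$, and the tolerance in (6) is bounded, we always have
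$$\operatorname{dist}(-\nabla\Phi(x^k),N_\Omega(x^k))\le C(1+\|\bar y^k\|)/\rho_k. \tag{12}$$
If $\rho_k\to\infty$, the right-hand side tends to zero. The last assertion follows from $V_k\le v(x^k)+2\|\bar y^k\|/\rho_k$ and (6). □

## 3 Boundedness of the penalty parameters

Let us write the bounds that define $\Omega$ as $2n$ additional inequalities $c_j(x)\le0$, whose gradients are signed coordinate vectors. The vector $c$ will still stand for $(h,g)$. For a set $J$ of inequalities, which may include bounds, consider the face $X_J=\{x\in X: c_j(x)=0,\ j\in J\}$.

**Assumption A** For every $J$ such that $X_J\ne\emptyset$,
$$\operatorname{dist}(x,X_J)\le C\Big(v(x)+\sum_{j\in J}|c_j(x)|\Big)\qquad\text{for all }x\in\Omega. \tag{13}$$

**Assumption B** At least one of the following holds:

- (i) $f$, $h$ and $g$ are real analytic on a neighborhood of $\Omega$;
- (ii) $h$ and $g$ are affine;
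- (iii) MFCQ, with the bounds included, holds at every feasible point.

Assumption A is the ordinary error bound, required of each face. By compactness it is enough to check it near each point of $X_J$. For affine constraints it is Hoffman's theorem [17]: the distance to a nonempty polyhedron is at most a constant times the violation of the system that defines it.

Assumption A also follows from the relaxed constant rank condition at all feasible points. This condition asks that the gradients of all the equalities, together with those of any set of active inequalities, have locally constant rank. It is inherited when active inequalities become equalities, and it implies a local error bound [23]. In particular, linear independence at all feasible points implies both assumptions. No rank condition is necessary, however. The constraints $x_1=0$, $x_1x_2=0$ on $[-1,1]^2$ satisfy Assumption A, although their rank is not locally constant and MFCQ fails.

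If $X_J$ is empty, the expression in parentheses in (13) is bounded away from zero on $\Omega$. Hence, by (3) and Assumption A, there is $V_*>0$ such that, whenever $V\le V_*$ at $(x,y,\rho)$, some $\hat x\in X$ satisfies
$$\|x-\hat x\|\le CV,\qquad c_j(\hat x)=0\ \text{ if }y_j^+\ne0,\qquad\text{bounds active at $x$ are active at $\hat x$}. \tag{14}$$

The following lemma compares the size of a multiplier update with an approximate multiplier at a nearby point. It replaces the Lipschitz continuity of multipliers, which is not available without linear independence.

**Lemma 3.1** *Under Assumption A there are $\nu,\delta_0,H,\rho_0>0$ with the following property. Let $\rho\ge\rho_0$, let $x,z\in\Omega$ satisfy $v(x)\le\nu$ and $\|x-z\|\le\delta_0$, and let $y,y'\in Y$ have norms at most $R\rho^{1/4}$. If $w=\Pi(y'+\rho c(z))$ or $w=0$, then the quantities (2) at $(x,y,\rho)$ satisfy*
$$\rho V\le2\|w-y\|+H\big[S+s(z,w)+(1+\|w\|)\|x-z\|\big]. \tag{15}$$

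*Proof* If $X$ is empty, take $\nu<\min_\Omega v$. Otherwise, by compactness, it suffices to prove (15) for $x,z$ in a small neighborhood of a given $\bar x\in X$ and for large $\rho$. We may assume that $V>0$.

Let $\mathcal A$ consist of the equalities and of the inequalities, bounds included, that are active at $\bar x$. Let $G(x)$ have columns $\nabla c_j(x)$, $j\in\mathcal A$. For a small neighborhood and large $\rho$, both $y^+$ and $w$ vanish outside $\mathcal A$, and the bounds active at $x$ or $z$ belong to $\mathcal A$. Let $\pi,\pi'\ge0$ be multipliers of the bounds that attain the distances $S$ and $s(z,w)$. Then $u=(y^+-w,\pi-\pi')\in\mathbb R^{\mathcal A}$ satisfies
$$\|G(x)u\|\le S+s(z,w)+C(1+\|w\|)\|x-z\|. \tag{16}$$
Set $r_j=0$ for the bounds. Let $N\subset\mathcal A$ consist of the general inequalities with $y_j^+=0$ and of the bounds that are inactive at $x$. By (3), $r_j=c_j(x)$ on $\mathcal A\setminus N$, whereas $c_j(x)\le r_j\le0$ and $u_j\le0$ on $N$.

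Consider the polyhedral cone
$$K=\{d\in\mathbb R^{\mathcal A}: G(\bar x)d=0,\ d_j\le0\text{ for }j\in N\}.$$
There are finitely many possible sets $N$, and for each we fix finitely many generators of $K$. Let $d$ be a generator, let $J$ be the set of inequalities with $d_j\neq0$, and put
$$t=\sum_{j\in J\cap N}(r_j-c_j(x))\ge0.$$
Since $\bar x\in X_J$, a point $\hat x\in X_J$ nearest to $x$ satisfies $\|x-\hat x\|\le\|x-\bar x\|$ and, by (13), $\|x-\hat x\|\le C(V+t)$. The function $\sum_jd_jc_j$ vanishes at $\hat x$, and its gradient vanishes at $\bar x$. Therefore
$$\langle d,r\rangle=\sum_jd_jc_j(x)+\sum_{j\in J\cap N}d_j(r_j-c_j(x))\le C\|x-\bar x\|(V+t)-d_{\min}t,$$
where $d_{\min}$ is the smallest nonzero $|d_j|$. So $\langle d,r\rangle\le C\|x-\bar x\|V$ in a small enough neighborhood. Every element of $K$ is a nonnegative combination of linearly independent generators. Hence
$$\langle d,r\rangle\le C\|x-\bar x\|\,\|d\|\,V\qquad\text{for all }d\in K.$$

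Now let $d$ be the projection of $u$ onto $K$. Then $\|d\|\le\|u\|$ and, by Hoffman's theorem, $\|u-d\|\le C\|G(\bar x)u\|$. It follows that
$$\langle u,r\rangle\le C\big(\|G(x)u\|+\|x-\bar x\|\,\|u\|\big)V.$$
On the other hand,
$$\langle u,r\rangle=\langle y^+-w,r\rangle\ge\rho V^2-\|w-y\|V.$$
The gradients of the bounds in $\mathcal A$ are orthonormal, so
$$\|u\|\le C(\|y^+-w\|+\|G(x)u\|)\le C(\rho V+\|w-y\|+\|G(x)u\|).$$
Shrinking the neighborhood once more, we obtain
$$\rho V-\|w-y\|\le C\|G(x)u\|+\tfrac14(\rho V+\|w-y\|).$$
Together with (16), this proves (15). □

Let us take $z=x$ and $w=0$ in (15), and enlarge $\rho_0$ so that $\sqrt{\rho_0}\ge4H$. For $\rho\ge\rho_0$, $v(x)\le\nu$ and $\|y\|\le R\rho^{1/4}$, we find a constant $C_1$ such that
$$S\le\sqrt\rho\,V\quad\Longrightarrow\quad\rho V\le4\|y\|+C_1. \tag{17}$$
In this situation $V\le C\rho^{-3/4}$, so $\sqrt\rho\,V\le V^{1/4}$ if $\rho_0$ is large enough. Thus, *at such points, (6) is equivalent to $S\le\sqrt\rho\,V$*. By Lemma 2.1 we may also suppose that, when $\rho_k\ge\rho_0$, we have $V\le\min\{\nu,V_*\}$ at the outer iterates of successful iterations and at all inner iterates of non-initial iterations.

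The next lemma is where early stopping is used.

**Lemma 3.2** *Let Assumption A hold. For every $\Lambda>0$ there is $\rho(\Lambda)$ such that every non-initial iteration with $\rho_k\ge\rho(\Lambda)$ and $\|\bar y^k\|\le\Lambda$, at which Step 1 finishes, is successful.*

*Proof* Write $\rho=\rho_k\ge\rho_0$ and $y=\bar y^k$. By (17), $\rho V_k\le\Lambda_1:=4\Lambda+C_1$. Hence $\|y^{k+1}\|\le\Lambda+\Lambda_1\le R\rho^{1/4}$ for large $\rho$. It remains to prove (7), and we may assume that $V_k>0$.

Choose $a>0$ with $a\Lambda_1\le\delta_0$ and $aH(1+\Lambda+\Lambda_1)\le1/4$. Let $B$ be the closed ball with center $x^k$ and radius $t=a\rho V_k$. If $z\in B\cap\Omega$ and $w$ is as in Lemma 3.1, with $\|w\|\le\Lambda+\Lambda_1$, then (15) and (6) give
$$\rho V_k/2\le2\|w-y\|+Hs(z,w). \tag{18}$$

Suppose first that $x^{k-1}\in B$. Take $z=x^{k-1}$ and $w=y^k=y$. Since $s(z,w)\le\sqrt\rho\,V_{k-1}$, we get $V_k\le2HV_{k-1}/\sqrt\rho$. So the first alternative of (7) holds for large $\rho$.

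Suppose now that $x^{k-1}\notin B$. We claim that every rejected inner iterate $z\in B$ satisfies
$$S(z)\ge\sqrt\rho\,V_k/8.$$
If $V(z)\ge V_k/8$, this follows from $S(z)>\sqrt\rho\,V(z)$. Otherwise take $w=\Pi(y+\rho c(z))$. Then $\|w-y\|<\rho V_k/8$, and (18) gives $S(z)\ge\rho V_k/(4H)\ge\sqrt\rho\,V_k$. The claim is proved.

The steps taken from the last inner iterate outside $B$ up to $x^k$ have total length at least $t$. Either the final step has length at least $t/2$, or the other steps have total length at least $t/2$. Those other steps end at rejected points of $B$. By (8) and the claim,
$$D_k\ge\min\Big\{\frac{\beta t^2}4,\ \frac{\kappa\sqrt\rho\,V_k\,t}{16}\Big\}=\rho V_k^2\,\min\Big\{\frac{\beta a^2\rho}4,\ \frac{\kappa a\sqrt\rho}{16}\Big\}.$$
So the second alternative of (7) holds for large $\rho$. □

We still need a bound on the multipliers that does not depend on $\rho$. This is delicate when multiplier sets are unbounded, because the estimates could drift along them during a long stage. For analytic data we control the drift through the length of the trajectory.

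**Lemma 3.3** *Let Assumptions A and B(i) hold. In every stage, the sum of $\sqrt{q_k}$ over the successful iterations and the total length of the inner steps of the non-initial iterations are at most $C$.*

*Proof* We use the following result [9, Theorem 3.1]. If a subanalytic function $\psi$ has closed domain and is continuous on it, then near each critical point $x^*$ one has $|\psi(x)-\psi(x^*)|^\omega\le C\operatorname{dist}(0,\partial\psi(x))$ for some $\omega<1$, where $\partial$ is the limiting subdifferential.

Let $\psi$ be $f$ plus the indicator function of $X$. Near a noncritical point, $\operatorname{dist}(0,\partial\psi)$ is bounded away from zero. By compactness there are a nonempty finite set $\Sigma\subset\mathbb R$ and $\omega\in[1/2,1)$ such that $\vartheta(t)=\min\{1,\operatorname{dist}(t,\Sigma)\}$ satisfies
$$\vartheta(f(x))^\omega\le C\operatorname{dist}(0,\partial\psi(x))\qquad\text{for all }x\in X.$$

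We first transfer this inequality to $L_\rho$, uniformly in $\rho$. We claim that, for $z\in\Omega$, $\rho\ge1$ and $y\in Y$ with $\|y\|\le R\rho^{1/4}$,
$$\vartheta(L_\rho(z,y))^\omega\le Ce,\qquad\text{where }e=S+\sqrt\rho\,V. \tag{19}$$
Since $\vartheta\le1$, we may assume that $e\le\min\{1,V_*\}$. Then $\|y^+\|\le C\sqrt\rho$. Take $\hat x$ as in (14), let $\pi\in N_\Omega(z)$ attain the distance $S$, and put
$$l(x)=f(x)+\langle y^+,c(x)\rangle+\langle\pi,x-z\rangle.$$
We have $l\le f$ on $X$, with equality at $\hat x$. Hence $\nabla l(\hat x)\in\partial\psi(\hat x)$. Moreover, $\|\nabla l(z)\|=S$ and $\nabla l$ has Lipschitz constant $C\sqrt\rho$, so $\|\nabla l\|\le Ce$ on the segment from $z$ to $\hat x$. By (4),
$$|L_\rho(z,y)-f(\hat x)|\le|l(z)-l(\hat x)|+\rho V^2/2\le Ce^2.$$
Since $\vartheta(f(\hat x))^\omega\le Ce$ and $2\omega\ge1$, (19) follows.

Let $\Psi$ be a primitive of the locally integrable function $\vartheta^{-\omega}$. If $I=[t',t'']$ has length $0<|I|\le C$ and $t\in I$, then
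$$\frac{|I|}{(\vartheta(t)+|I|)^\omega}\le\Psi(t'')-\Psi(t')\le\frac{C|I|}{(\vartheta(t)+|I|)^\omega}. \tag{20}$$
The lower bound holds because $\vartheta$ is 1-Lipschitz. For the upper bound, if $\vartheta(t)\ge2|I|$ then $\vartheta\ge\vartheta(t)/2$ on $I$. Otherwise we use $\int_I\vartheta^{-\omega}\le C|I|^{1-\omega}$.

For a successful iteration of the stage, put $t_k=F_k(x^k)$ and $m_k=q_k/(\vartheta(t_k)+q_k)^\omega$, with $m_k=0$ if $q_k=0$. By Lemma 2.1, the intervals $[E_k-\sigma q_k,E_k]$ have disjoint interiors and lie in a fixed bounded set. Also $\vartheta(E_k)\le\vartheta(t_k)+\chi q_k$. So (20) gives $\sum m_k\le C$. By (19) and (6), $(\vartheta(t_k)+q_k)^\omega\le C\sqrt{q_k}$. Hence $\sqrt{q_k}\le Cm_k$, which proves the first assertion.

By (5) and (20), a successful multiplier update raises $\Psi(L_\rho)$ by at most $Cm_k$. In view of Lemma 2.1(b), the decreases of $\Psi(L_\rho)$ along the inner steps of non-initial iterations therefore add up to at most $C$. Consider one such step, from $z$ to $z'$. Let $d$ and $\Delta$ be the decreases of $L_\rho$ and $\Psi(L_\rho)$. By (19) and (20), $d\le C\Delta\,(e(z')+\sqrt d)$. Thus
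$$d\le C\Delta^2\qquad\text{or}\qquad d\le C\Delta\,e(z').$$

In the first case (8) gives $\|z'-z\|\le C\Delta$. In the second case, suppose that $z'$ is rejected. Then $e(z')\le CS(z')$. For $\rho\ge\rho_0$ this holds because $S>\sqrt\rho\,V$, and for $\rho<\rho_0$ it follows from the violation of (6) and the boundedness of $V$. So (8) again gives $\|z'-z\|\le C\Delta$. If instead $z'=x^k$, then $e(z')\le2\sqrt{q_k}$, and (8) gives $\|z'-z\|\le C(\Delta+\sqrt{q_k})$.

At most one iteration of the stage is unsuccessful, and its final step is bounded by the diameter of $\Omega$. Adding these estimates completes the proof. □

For affine constraints no analyticity is needed, because the multiplier updates turn out to be projections onto affine subspaces.

**Lemma 3.4** *Let $\mathcal M$ be a finite family of linear subspaces of a Euclidean space. There is $C_{\mathcal M}$ such that $\|w^k\|\le\|w^0\|+C_{\mathcal M}$ for every sequence $w^{k+1}=Q_kw^k+d^k$ in which $Q_k$ is the orthogonal projector onto some $M_k\in\mathcal M$, $d^k\perp M_k$ and $\|d^k\|\le1$.*

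*Proof* We use induction on the number $N$ of subspaces, the case $N=0$ being trivial. Let $C'$ be a constant valid for all proper subfamilies. By linearity and nonexpansiveness we may assume that $w^0=0$. The sequence is then orthogonal to $\bigcap\mathcal M$.

Choose $K\ge1$ such that, for every subfamily, the distance to its intersection is at most $K$ times the largest distance to its members. Define $t_0=0$, $t_{i+1}=3Kt_i+2C'+1$ and $T=Kt_N$.

Let $u$ be a term of the sequence with $\|u\|>T$. The families $\{M\in\mathcal M:\operatorname{dist}(u,M)\le t_i\}$ increase with $i$. So, for some $i\le N$, those of indices $i$ and $i+1$ coincide. Call this family $\mathcal M'$, let $Z$ be its intersection (the whole space if $\mathcal M'$ is empty), and put $a=Kt_i$. Then $\operatorname{dist}(u,Z)\le a\le T$, so $\mathcal M'$ is proper.

As long as only members of $\mathcal M'$ are used after $u$, the component in $Z$ does not change, and the component in $Z^\perp$ has norm at most $a+C'$. The terms $w$ so obtained satisfy
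$$\|w\|^2\le\|u\|^2+(a+C')^2,\qquad\|w-u\|\le2a+C'.$$
When some $M\notin\mathcal M'$ is first used, we have $\operatorname{dist}(w,M)\ge t_{i+1}-2a-C'=a+C'+1$. The squared norm of the next term is at most $\|w\|^2-(a+C'+1)^2+1\le\|u\|^2$.

Finally, a term of norm at most $T$ is followed by one of norm at most $T+1$. It follows that no term has norm larger than $2T+C'+1$. □

**Lemma 3.5** *Under Assumptions A and B there are $\Lambda$ and $\rho_0'$ such that $\|y^{k+1}\|\le\Lambda$ at every successful iteration with $\rho_k\ge\rho_0'$.*

*Proof* *Case (i).* Consider a stage with $\rho\ge\rho_0$. If its initial iteration is successful, (17) bounds the resulting multiplier by $5R+C_1$. For a later successful iteration we claim that
$$\|y^{k+1}-y^k\|\le C(1+\|y^k\|)\big(\sqrt{q_k}+\sqrt{q_{k-1}}+\|x^k-x^{k-1}\|\big).$$
If $\|x^k-x^{k-1}\|\le\delta_0$, this is (15) with $z=x^{k-1}$ and $w=y^k$. Otherwise it follows from (17). By Lemma 3.3, the sum of the last factor over the stage is at most $C$. So $1+\|y^k\|$ grows by at most a constant factor during the stage.

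*Case (ii).* Consider a successful iteration with $\rho\ge\rho_0$, and write $x=x^k$, $y=\bar y^k$. Let $T$ consist of the equalities and of the indices with $y_j^+>0$. Let $P$ be the projector onto the coordinates for which no bound is active at $x$. Define
$$M=\{u\in\mathbb R^{m+p}: u_j=0\text{ for }j\notin T,\ P\nabla c\,u=0\},$$
and let $Q$ be the orthogonal projector onto $M$. With $\hat x$ as in (14), we have $P(x-\hat x)=x-\hat x$. So, by (3), every $u\in M$ satisfies
$$\langle u,y^+-y\rangle=\rho\langle u,c(x)-c(\hat x)\rangle=\rho\langle P\nabla c\,u,\,x-\hat x\rangle=0.$$
Thus $y^+=Qy+d$, where $d=y^+-Qy^+$ is supported on $T$ and orthogonal to $M$. The map $P\nabla c$ is injective on such vectors, and
$$\|P\nabla c\,d\|=\|P\nabla c\,y^+\|\le S+\|\nabla f(x)\|\le C.$$
There are finitely many pairs $(T,P)$, so $\|d\|\le C$. Since each stage starts with $\|\bar y^k\|\le R$, Lemma 3.4 applies after scaling.

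*Case (iii).* If the assertion were false, there would be successful iterations, possibly from different runs, with $\rho\to\infty$ and $\|y^+\|\to\infty$. Along them $V\to0$ and $S\to0$. Normalize $y^+$ together with the multipliers of the bounds and take limits. By (3), we obtain a nontrivial vanishing combination of active gradients at a feasible point, with nonnegative coefficients for the inequalities. This contradicts MFCQ. □

We can now prove the main result.

**Theorem 3.1** *Let Assumptions A and B hold, and let Algorithm 2.1 employ a solver that satisfies (8) and (9). There are $\bar\rho,\nu>0$, independent of $x^0$, $\bar y^1$ and $\rho_1$, such that the penalty parameter is never increased again once an iteration has $\rho_k\ge\bar\rho$ and $v(x^k)\le\nu$. Consequently, every run satisfies exactly one of the following statements.*

- *(I) The penalty parameter is increased finitely many times, and every limit point is a KKT point of (1). Under B(i), the points and the multiplier estimates of the run converge to a single KKT pair.*
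- *(II) We have $\rho_k\to\infty$. Every iteration with $\rho_k\ge\bar\rho$ is unsuccessful and has $v(x^k)>\nu$, and every limit point is an infeasible stationary point of $\Phi$.*

*Proof* Take $\nu$ from Lemma 3.1 and $\Lambda,\rho_0'$ from Lemma 3.5. Choose $\bar\rho\ge\max\{\rho_0,\rho_0',\rho(\Lambda)\}$ with $R\bar\rho^{1/4}\ge5R+C_1$.

Consider an iteration with $\rho_k\ge\bar\rho$ at which Step 1 finishes. If it is non-initial, then $\|\bar y^k\|\le\Lambda$ by Lemma 3.5, and it is successful by Lemma 3.2. If it is initial and $v(x^k)\le\nu$, it is successful by (17). A successful iteration is followed by a non-initial one. This proves the first assertion, and also shows that no iteration with $\rho_k\ge\bar\rho$ is successful when $\rho_k\to\infty$. The statements about limit points follow from Lemma 2.2.

Assume (I) and B(i). By Lemma 3.3, the path followed after the initial iteration of the last stage has finite length. If that initial iteration never finishes, the estimate of single steps in the proof of Lemma 3.3 applies to it, with constants that depend on its penalty parameter. So the points converge in all cases. If there are infinitely many outer iterations, the multipliers converge because $\|y^{k+1}-y^k\|=\sqrt{\rho_kq_k}$ is summable over the non-initial iterations of the last stage. If Step 1 does not finish, $y^+\to\bar y^k$ because $V\to0$. □

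When the infeasibility has no spurious stationary points, the tests of Step 2 become superfluous.

**Corollary 3.1** *In addition to the hypotheses of Theorem 3.1, suppose that every stationary point of $\Phi$ on $\Omega$ is feasible. Then (I) always holds, and there is $\hat\rho$, independent of $x^0$, $\bar y^1$ and $\rho_1$, such that $\rho_k\le\max\{\rho_1,\gamma\hat\rho\}$. If $\rho_1\ge\hat\rho$, no iteration is unsuccessful, so Algorithm 2.1 is the method of multipliers with fixed penalty $\rho_1$, no safeguarding, and stopping criterion (6). All the hypotheses on the problem hold if $h$ and $g$ are affine and $X\neq\emptyset$.*

*Proof* The function $\operatorname{dist}(-\nabla\Phi(x),N_\Omega(x))$ is lower semicontinuous and positive on the compact set $\{x\in\Omega: v(x)\ge\nu\}$. So it is bounded away from zero there. By (12), there is $\hat\rho\ge\bar\rho$ such that $\rho_k\ge\hat\rho$ implies $v(x^k)\le\nu$, and Theorem 3.1 applies. For affine constraints, Assumptions A and B hold and $\Phi$ is convex. □

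The last theorem measures the cost of success and the cost of failure. Its constants may also depend on $\rho_1$.

**Theorem 3.2** *Let $\varepsilon,\delta\in(0,1]$.*

- *(a) Under the hypotheses of Corollary 3.1, an $\varepsilon$-KKT point appears among the inner iterates after at most $C\varepsilon^{-2}$ inner and outer iterations.*
- *(b) In Theorem 3.1, $\bar\rho$ can be chosen so that, in case (II), the iterations with $\rho_k\ge\bar\rho$ need at most $C\delta^{-2}$ inner iterations in total to produce $x^k$ with $v(x^k)>\nu$ and $\operatorname{dist}(-\nabla\Phi(x^k),N_\Omega(x^k))\le\delta$.*

*Proof* (a) Consider a stage with penalty parameter $\rho$, before any $\varepsilon$-KKT point has appeared. Every rejected iterate has $S>\varepsilon$, because $V>\varepsilon$ makes the tolerance in (6) larger than $\varepsilon$. By (11) and Lemma 2.1(c), at most $C\rho^2\varepsilon^{-2}$ steps end at rejected iterates.

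At an outer iterate, $\max\{S,V\}\le\sqrt{q_k}$, so $q_k>\varepsilon^2$. By Lemma 2.1(a), there are at most $C\varepsilon^{-2}$ outer iterations in the stage. Each of them has at most one step not yet counted. Corollary 3.1 bounds both $\rho$ and the number of stages.

(b) The iterations in question are initial, so $\|\bar y^k\|\le R$ and $|F_k-\rho_k\Phi|\le C$ on $\Omega$. By descent, each of their inner iterates $z$ satisfies $\Phi(z)\ge\nu^2/2-C/\rho_k$. For large $\bar\rho$ this gives $V(z)\ge v(z)\ge\nu/2$. Thus the tolerance in (6) is bounded away from zero, and by (11) and Lemma 2.1(c) iteration $k$ takes at most $C\rho_k^2$ steps. By (12), the required point is obtained as soon as $\rho_k\ge C/\delta$. Summing a geometric progression completes the proof. □

## 4 Examples

The two examples below delimit Theorem 3.1. The first concerns the tolerance, and the second concerns Assumption A.

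### 4.1 Accurate subproblem solutions

For $a>0$, consider the problem
$$\text{Minimize }(x_1^2-2)^4+ax_1x_2\quad\text{subject to}\quad x_2=0,\quad x\in[1,2]\times[-1,1]. \tag{21}$$
Its only KKT point is the global minimizer $x^*=(\sqrt2,0)$, with multiplier $\lambda^*=-a\sqrt2$. By Theorem 3.1 and Corollary 3.1, Algorithm 2.1 converges to this pair with bounded penalty parameters. With a tighter tolerance, $\lambda^*$ repels the estimates, whatever the penalty and the subproblem solver.

**Proposition 4.1** *Let $\rho>0$ and $0\le\theta<a$. Suppose that, for problem (21) and all large $k$,*
$$\lambda^{k+1}=\lambda^k+\rho x_2^k,\qquad\|\nabla_xL_\rho(x^k,\lambda^k)\|_\infty\le\theta|x_2^k|.$$
*If $x^k\to x^*$, then $\lambda^k=\lambda^*$ for all large $k$.*

*Proof* Put $t_k=x_1^k-\sqrt2$, $u_k=x_2^k$ and $e_k=\lambda^{k+1}-\lambda^*$. The hypothesis reads
$$|m_kt_k^3+au_k|\le\theta|u_k|,\qquad|at_k+e_k|\le\theta|u_k|,$$
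where $m_k=8x_1^k(x_1^k+\sqrt2)^3$ has a positive limit. In particular $e_k\to0$.

If $u_k\ne0$, the first inequality gives $t_ku_k<0$ and $|u_k|=O(|t_k|^3)$. The second then gives $e_k=-at_k+O(|t_k|^3)$. So, for large $k$, $e_k$ has the sign of $u_k$ and $|e_k|>\rho|u_k|$. Hence $|e_{k-1}|=|e_k-\rho u_k|<|e_k|$. If $u_k=0$, then $e_{k-1}=e_k$. Thus $|e_k|$ is eventually nondecreasing, and so it is eventually zero. □

Take $a=3$ and consider the algorithm of [21] with the forcing function $\varphi(t)=t$ used in its experiments. Let the multiplier be safeguarded by projection onto an interval that contains $\lambda^*$ in its interior. Near $x^*$, the stopping criterion of [21] implies the inequality of Proposition 4.1 with $\theta=5/2$. If the penalty parameters are bounded, Theorems 3.1 and 3.2 of [21] and Proposition 4.1 show that some multiplier estimate equals the irrational number $-3\sqrt2$ exactly. Barring this coincidence, $\rho_k\to\infty$ on a feasible problem with one linear constraint.

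### 4.2 The Mangasarian–Fromovitz condition alone

Identify $\mathbb R^3$ with $\mathbb R\times\mathbb C$, and let $\xi=e^{2\pi i/3}$ and $M=5+8\gamma$. Consider the problem
$$\text{Minimize }-t-|z|^2\quad\text{subject to}\quad t+M\operatorname{Re}(\xi^{-j}z^2)\le0,\quad j=0,1,2, \tag{22}$$
on the box $|t|\le3M$, $|\operatorname{Re}z|\le1$, $|\operatorname{Im}z|\le1$. On the feasible set the objective is at least $(M/2-1)|z|^2$, and the origin is the global minimizer. The data are polynomial. MFCQ holds at every feasible point, because $t$ can be decreased whenever one of the three constraints is active. The construction is in the spirit of the degenerate example of [3].

**Proposition 4.2** *Apply Algorithm 2.1 to (22) with $R\ge1$, choosing $\bar y^{k+1}=y^{k+1}$ whenever $\|y^{k+1}\|\le R$. Use projected gradient steps of size $\alpha=\alpha_0/\rho_k$, with $\alpha_0>0$ sufficiently small. For every $\rho_1\ge1$ there are initial data for which $x^k$ converges to the global minimizer and $\rho_k\to\infty$.*

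*Proof* We describe a vector $y$ with $\sum y_j=1$ by $\lambda=M\sum y_j\xi^j$. Then
$$y_j=\frac13+\frac2{3M}\operatorname{Re}(\xi^{-j}\lambda),$$
so $y>0$ if $|\lambda|<M/2$. Put $\zeta=\sqrt{3\rho/2}\,Mz$ and suppose that
$$t=0,\qquad\textstyle\sum y_j=1,\qquad|\lambda|\le2,\qquad|\zeta|^2\le4\gamma. \tag{23}$$
The point is then interior to the box. The vector $y+\rho c$ has sum one and corresponds to $\lambda^+=\lambda+\zeta^2$. Since $|\lambda^+|<M/2$, it equals $y^+$. The gradient of $L_\rho$ is $(0,\,2(\lambda^+\bar z-z))$, and $\sqrt\rho\,V=|\zeta||z|$. A gradient step therefore replaces $z$ by
$$z'=Az-2\alpha\lambda\bar z,\qquad A=1+2\alpha(1-|\zeta|^2).$$

For small $\alpha_0$ we have $A>4\alpha$ and $|z'|\le(1+2\alpha(3-|\zeta|^2))|z|$. So $|\zeta|$ does not increase if $|\zeta|^2\ge3$, and $|\zeta'|^2\le4$ otherwise. Thus gradient steps preserve (23).

At an outer iterate with $z\ne0$, (6) gives $|\lambda^+|\le1+|\zeta|/2$. Hence $|\zeta|^2\le3+|\zeta|/2$, which implies $|\zeta|\le2$ and $|\lambda^+|\le2$. So Step 3 also preserves (23), even if $\rho$ is multiplied by $\gamma$.

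Start from data that satisfy (23) and for which $W=\operatorname{Im}(\bar\lambda z^2)\neq0$. Multiplier and penalty updates do not change $W$. A gradient step multiplies it by $A^2-4\alpha^2|\lambda|^2$. This factor is positive, so $W$ and $z$ never vanish. When $|\zeta|^2\le1/2$, the factor is at least $(1+\alpha)^2-16\alpha^2\ge1$.

If the penalty were increased finitely many times, Lemma 2.2 would give $V\to0$, and so $z\to0$ and $\zeta\to0$. Then $|W|$ would be eventually nondecreasing, although $0<|W|\le2|z|^2\to0$. This contradiction shows that $\rho_k\to\infty$. Since $\zeta$ is bounded, $z\to0$. □

Therefore Assumption A cannot be replaced by MFCQ, nor by any constraint qualification implied by MFCQ, such as an error bound for the feasible set alone.

## 5 Conclusions

Tolerances that depend on the current infeasibility were proposed in [21] to save time on runs that fail. We have shown that a looser tolerance of the same kind also stabilizes the runs that succeed. Under Assumptions A and B, with a warm-started solver that satisfies (8) and (9), the penalty parameter of Algorithm 2.1 is unbounded exactly when the limit points are infeasible. For feasible linearly constrained problems on a box, this gives a method of multipliers with fixed penalty and $O(\varepsilon^{-2})$ complexity, without convexity, second-order conditions, or a Slater point.

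The thresholds $\bar\rho$ and $\hat\rho$ come from compactness arguments. The algorithm does not need to know them, but our results do not tell which finite value of $\rho_k$ certifies that a given run is failing. We do not know whether Assumption B can be removed. The practical performance of (6) and (7) remains to be tested.
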